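# At Generic Points of a Smooth Game, Nash Equilibrium Seeking Scales on All Graphs If and Only If the Game Is Implicitly Aggregative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under partial-decision information, Nash equilibrium (NE) seeking usually requires every agent to store and transmit an estimate of all decisions. Aggregative games are a known exception, in which messages of fixed size suffice on every connected graph. This paper proves a converse for smooth equality-constrained games with a nonsingular KKT Jacobian and private data near a nominal point. Call a game implicitly aggregative of dimension $K$ if the agents' optimality conditions interact only through a vector in $\mathbb R^K$ that makes a sum of local terms vanish. At an open dense set of nominal points, the least such $K$ equals, within a factor of eight, the least number of signals per link with which time-invariant controllers can settle at the NE on every connected graph. Up to absolute constants, it also equals the asymptotic number of bits per link and per bit of accuracy needed by deterministic algorithms. No symmetry or monotonicity is assumed, and the constants do not depend on the number of agents. The bound on signals is attained by one graph-independent protocol, combined with local regulators that can be designed from noisy data when a local semidefinite program is feasible.

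## 1 Introduction

In a network game, an agent's cost may depend on decisions that it cannot observe. The standard remedy is to let each agent estimate the whole decision profile by consensus (Ye and Hu, 2017; Gadjov and Pavel, 2019). Wang et al. (2026) combined this estimator with a KKT model, an internal model and data-driven stabilization, allowing cost couplings that are unrelated to the communication graph. With $N$ agents, each controller then holds and transmits a number of estimates proportional to $N$.

Several ways to reduce this burden are known. Sparse couplings can be exploited on suitable graphs (Salehisadaghiani and Pavel, 2018; Bianchi and Grammatico, 2022). Quantization shortens individual transmissions (Ren et al., 2026). In aggregative games, it suffices to track one sum, whatever the graph (Koshal et al., 2016). Bianchi and Grammatico (2022) identify scalability beyond the aggregative class as an open issue.

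These results give sufficient conditions. They leave open whether some other structure, exploited by nonlinear messages tailored to each graph, could be equally scalable. We show that locally and generically there is no other structure, provided that the aggregate may be defined implicitly, as a market-clearing price is.

The contributions are the following. They concern smooth games with a nonsingular KKT Jacobian, near a nominal point.

- Let $K^*$ be the least dimension of an implicit aggregate. Let $k^*$ be the number of analog signals per link, and $\beta^*$ the number of bits per link and per bit of accuracy, needed on the worst connected graph. At an open dense set of nominal points,
$$K^*/8\le k^*\le 8K^*,\qquad K^*/16\le\beta^*\le 12K^*.$$
- At these points, a rank computed from derivatives of the costs determines all three quantities up to absolute constants.
- The analog upper bound is attained by a graph-independent protocol whose convergence is global in the initial state. Its local regulators reject exosystem disturbances and need no small-gain condition on the couplings.

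The relation to the closest work is as follows.

- **Compared with Wang et al. (2026),** we keep the agent model and the modular design, allow nonquadratic costs, and determine when the full estimator is needed. In their UAV example, four states per agent can replace it. If all coupling weights are private, its size has the optimal order.
- **Compared with the theory of message spaces,** our lower bounds adapt the rectangle and mixed-Hessian arguments of Mount and Reiter (1974), Abelson (1980) and Chen (1992). Jordan (1982) and Segal (2007) showed that prices or budget sets are unavoidable for particular classes of allocation rules. Here a clearing equation is derived for an arbitrary smooth equilibrium condition.
- **Compared with separability theory,** the closest results are those of Gorman (1968), who derived additivity from scalar separability of overlapping groups, and Fally and Ligon (2025), who related low-rank cross-price effects to aggregators. Our key result, Lemma 5.1, assumes only a bound on the average rank across cuts. It allows blocks of any dimension and yields a nonsingular additive equation of proportional size. For linear maps on a fixed tree, realization from cut ranks is treated by Govindarajan et al. (2024).

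### 1.1 Notation

Smooth means $C^\infty$. The operator $\operatorname{col}$ stacks vectors or matrices. For $S\subseteq\mathcal I=\{1,\dots,N\}$, we write $S^c=\mathcal I\setminus S$ and $v_S=\operatorname{col}(v_i)_{i\in S}$. The derivative of a map $g$ in direction $v$ is $dg(v)$. The restriction of a bilinear form $\omega$ to $V\times V$ is $\omega|_V$.

## 2 Problem Formulation

There are $N\ge2$ agents with dynamics
$$\dot x_i=A_ix_i+B_iu_i+D_iw_i,\qquad y_i=C_ix_i,\qquad \dot w_i=E_iw_i. \tag{1}$$
Agent $i$ measures its state $x_i$ and its decision $y_i\in\mathbb R^{p_i}$, but not the disturbance $w_i$.

**Assumption 2.1.** Each $E_i$ is known and has its spectrum in the closed right half-plane. The pair $(A_i,B_i)$ is stabilizable, and $\begin{bmatrix}A_i-\mu I&B_i\\ C_i&0\end{bmatrix}$ has full row rank for $\mu=0$ and for every eigenvalue $\mu$ of $E_i$.

Agent $i$ faces the problem
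$$\min_{y_i}\ J_i(y,\theta_i)-c_i^\top T_i^\top y_i\qquad\text{s.t.}\quad R_iy_i=h_i. \tag{2}$$
Here $J_i$ is smooth and convex in $y_i$. The matrix $R_i$ has full row rank, possibly with no rows, and the columns of $T_i$ are an orthonormal basis of $\ker R_i$.

The functions $J_i$ and the matrices $R_i$ are public. The vector $b_i=\operatorname{col}(c_i,h_i)$ and the parameter $\theta_i$, of any finite dimension, are private. We write $\alpha_i=(\theta_i,b_i)$. Eliminating the multipliers from the KKT conditions shows that $y$ is an NE if and only if
$$F_i(y,\theta_i):=\operatorname{col}\big(T_i^\top\nabla_{y_i}J_i(y,\theta_i),\,R_iy_i\big)=b_i,\qquad i\in\mathcal I. \tag{3}$$

**Assumption 2.2.** On an open set $\mathcal D$ of pairs $(y,\theta)$, the map $F=\operatorname{col}(F_i)$ is injective in $y$, and $\partial_yF$ is nonsingular.

The NE in $\mathcal D$ is then a smooth function $y^*(\alpha)$. Fix a *nominal point* $(y^0,\theta^0)\in\mathcal D$, with data $\alpha^0=(\theta^0,F(y^0,\theta^0))$.

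The agents communicate over a connected undirected graph with neighbor sets $\mathcal N_i$. A protocol may be designed with knowledge of the graph, the plants, the public functions and the nominal point. We consider two kinds.

**Definition 2.1.** An *analog protocol* consists of finite-dimensional controllers
$$\dot\xi_i=\phi_i(x_i,\xi_i,m_{\to i},\alpha_i),\quad u_i=\upsilon_i(x_i,\xi_i,m_{\to i},\alpha_i),\quad m_{ij}=\mu_{ij}(x_i,\xi_i,\alpha_i),$$
where all maps are continuous and $m_{\to i}=\operatorname{col}(m_{ji})_{j\in\mathcal N_i}$. It *solves the game* if there is an open set $\mathcal O$ of closed-loop states such that, for $w=0$ and all $\alpha$ near $\alpha^0$:

1. the closed loop has an equilibrium in $\mathcal O$ that depends continuously on $\alpha$;
2. every solution starting in $\mathcal O$ satisfies $y(t)\to y^*(\alpha)$.

The *load* of link $\{i,j\}$ is $\dim m_{ij}+\dim m_{ji}$. Let $k^*$ be the least $k$ such that every connected graph admits a solution with all loads at most $k$.

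**Definition 2.2.** A *digital protocol* is a deterministic algorithm with finitely many synchronous rounds and unrestricted local computation. Whether a bit crosses a link in a round, and in which direction, is determined by the round number and the earlier bits on that link. The protocol has *accuracy* $\varepsilon$ if each agent $i$ outputs a point within $\varepsilon$ of $y_i^*(\alpha)$.

Let $\beta^*$ be the infimum of the numbers $\beta$ with the following property. For every connected graph there is a neighborhood of $\alpha^0$ on which, for all small $\varepsilon$, accuracy $\varepsilon$ is attainable with at most $\beta\log_2(1/\varepsilon)$ bits per link.

**Remark 2.1.** Definition 2.1 describes time-invariant feedback that comes to rest and needs no exact initialization. Definition 2.2 permits initialization and time multiplexing, and counts the total traffic.

**Definition 2.3.** The game is *implicitly aggregative of dimension $K$* if there are smooth maps $a_i$, and smooth $\mathbb R^K$-valued maps $z_i$ and $\pi=\pi(y,\theta)$, such that near the nominal point
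$$F_i(y,\theta_i)=a_i(y_i,\theta_i,\pi),\qquad \sum_{j}z_j(y_j,\theta_j,\pi)=0,\qquad \det\sum_j\partial_\pi z_j\ne0. \tag{4}$$
The least such $K$ is denoted by $K^*$.

Classical aggregative games correspond to $z_j=\varphi_j(y_j)-\pi/N$. The choice $\pi=y$ is always possible and corresponds to the full estimator.

**Problem 1.** Under Assumptions 2.1 and 2.2, determine $k^*$ and $\beta^*$ up to absolute constants, and characterize the families of games for which they remain bounded as $N$ grows.

## 3 The Control Framework for Aggregative Games

This section turns a representation (4) of dimension $K$ into protocols, using standard tools.

### 3.1 The NE Model

**Lemma 3.1.** There are smooth maps $\gamma_i$, $\zeta_i$ and $\sigma^*$, with $\dim\sigma^*\le2K$, such that near $\alpha^0$
$$y_i^*(\alpha)=\gamma_i(\alpha_i,\sigma^*(\alpha)),\qquad \sum_j\zeta_j(\alpha_j,\sigma^*(\alpha))=0, \tag{5}$$
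and $\sum_j\partial_\sigma\zeta_j=I$ at $(\alpha^0,\sigma^0)$, where $\sigma^0=\sigma^*(\alpha^0)$.

*Proof.* Let $\kappa_i$ be the nullity of $\partial_{y_i}a_i$ at the nominal point. The nonsingular matrix $\partial_yF$ differs from $\operatorname{blkdiag}(\partial_{y_i}a_i)$ by a matrix of rank at most $K$. Hence $\sum_i\kappa_i\le K$.

Choose $O_i,O_i'\in\mathbb R^{p_i\times\kappa_i}$ such that $\partial_{y_i}a_i+O_i'O_i^\top$ is nonsingular. Put $\sigma=\operatorname{col}(\pi,\pi_1',\dots,\pi_N')$, append the equations $O_i^\top y_i-\pi_i'=0$, and add $O_i'(O_i^\top y_i-\pi_i')$ to $a_i$. This gives a representation (4), with maps $\tilde a_i,\tilde z_i$, in which every $\partial_{y_i}\tilde a_i$ is nonsingular.

Solve $\tilde a_i=b_i$ for $y_i=\gamma_i(\alpha_i,\sigma)$, and substitute into $\tilde z_i$ to define $\zeta_i$. Then (5) holds. The Jacobian of $(\tilde a,\sum_j\tilde z_j)$ in $(y,\sigma)$ is nonsingular, because eliminating $\sigma$ leaves $\partial_yF$. Its other Schur complement, $\sum_j\partial_\sigma\zeta_j$, is therefore nonsingular. Multiplying all $\zeta_j$ by the inverse of its nominal value completes the proof. ∎

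### 3.2 The Communication Protocol

The agents solve (5) by proportional-integral consensus (Freeman et al., 2006):
$$\begin{aligned}\dot\sigma_i&=-\delta\zeta_i(\alpha_i,\sigma_i)-\sum_{j\in\mathcal N_i}(\sigma_i-\sigma_j+\nu_i-\nu_j),\\ \dot\nu_i&=\sum_{j\in\mathcal N_i}(\sigma_i-\sigma_j)\quad(i\ge2),\qquad \nu_1\equiv0.\end{aligned} \tag{6}$$
Agent $i$ forms the reference $\bar y_i=\gamma_i(\alpha_i,\sigma_i)$.

**Lemma 3.2.** The maps $\zeta_i,\gamma_i$ can be extended from a neighborhood of $\sigma^0$ to all $\sigma$, and $\delta>0$ can be chosen, so that the following holds on every connected graph. For all $\alpha$ near $\alpha^0$, system (6) has a globally exponentially stable equilibrium that is continuous in $\alpha$, and $\bar y_i\to y_i^*(\alpha)$ exponentially.

*Proof.* Let $L$ be the Laplacian, and let $L'$ be $L$ without its first column. Then $L'$ is injective with range $\mathbf 1^\perp$. By (5), there is an equilibrium with all $\sigma_i=\sigma^*(\alpha)$, and it is continuous in $\alpha$. Its nominal Jacobian is
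$$M_\delta=\begin{bmatrix}-L\otimes I-\delta\operatorname{blkdiag}(Z_i)&-L'\otimes I\\ L'^\top\otimes I&0\end{bmatrix},\qquad Z_i=\partial_\sigma\zeta_i(\alpha_i^0,\sigma^0).$$

The subspace $\{\sigma_1=\dots=\sigma_N,\ \nu=0\}$ is annihilated by both $M_0$ and $M_0^\top$. On its orthogonal complement, $M_0$ is Hurwitz, by LaSalle's principle applied to the squared Euclidean norm. The zero eigenvalue is thus semisimple. Since $\sum_iZ_i=I$, its perturbed copies equal $-\delta/N+o(\delta)$. There are finitely many graphs, so one small $\delta$ makes $M_\delta$ Hurwitz for all of them.

Write $\zeta_i=\zeta_i(\alpha_i,\sigma^0)+Z_i(\sigma-\sigma^0)+\text{remainder}$. Multiply the remainder by $\chi((\sigma-\sigma^0)/\varrho)$, where $\chi$ is a smooth compactly supported function equal to one on the unit ball. If $\|\alpha-\alpha^0\|\le\varrho$, then on the support of the cutoff the remainder is $O(\varrho^2)$ and its $\sigma$-derivative is $O(\varrho)$. The Jacobian of (6) is therefore within $O(\varrho)$ of $M_\delta$ everywhere.

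For $\alpha$ close enough to $\alpha^0$, the equilibrium is unchanged. For small $\varrho$, a quadratic Lyapunov function of $M_\delta$ proves global exponential stability. The same extension makes $\gamma_i$ globally Lipschitz in $\sigma$, which gives the last claim. ∎

### 3.3 The Internal Model and the Stabilizing Controller

Let $(\Sigma_i,\hat\Sigma_i)$ be a $p_i$-copy internal model of $\operatorname{blkdiag}(E_i,0)$, and set
$$\dot\eta_i=\Sigma_i\eta_i+\hat\Sigma_i(y_i-\bar y_i),\qquad u_i=G_i\operatorname{col}(x_i,\eta_i). \tag{7}$$
Define
$$\hat A_i=\begin{bmatrix}A_i&0\\ \hat\Sigma_iC_i&\Sigma_i\end{bmatrix},\qquad \hat B_i=\operatorname{col}(B_i,0),\qquad \hat D_i=\operatorname{col}(D_i,0).$$
We use two facts from Huang (2004, Chapter 1). Under Assumption 2.1, the pair $(\hat A_i,\hat B_i)$ is stabilizable. If $\hat A_i+\hat B_iG_i$ is Hurwitz, then $y_i\to\bar y_i$ exponentially for every constant $\bar y_i$ and every disturbance generated by (1).

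The gain can be obtained from data as in De Persis and Tesi (2020), Hu et al. (2025) and Wang et al. (2026). In a local experiment with $\bar y_i=0$, collect samples of $\operatorname{col}(x_i,\eta_i)$, its derivative and $u_i$ at times $t_l$. Arrange them in matrices $\Xi_i^-$, $\Xi_i^+$ and $U_i$, so that
$$\Xi_i^+=\hat A_i\Xi_i^-+\hat B_iU_i+\hat D_iW_i+\Pi_i,\qquad \Pi_i\Pi_i^\top\preceq\Delta_i\Delta_i^\top.$$
The disturbance samples $W_i$ and the noise $\Pi_i$ are unknown, while $\Delta_i$ is known. Let $\mathcal M_i$ have columns $\operatorname{vec}(e^{E_it_l})$. Consider the following semidefinite program in $P_i$, $X_i$ and a scalar $\chi_i$:
$$\mathcal M_iX_i=0,\quad \Xi_i^-X_i=P_i\succ0,\quad \begin{bmatrix}\Xi_i^+X_i+(\Xi_i^+X_i)^\top+\chi_i\Delta_i\Delta_i^\top&X_i^\top\\ X_i&-\chi_iI\end{bmatrix}\prec0. \tag{8}$$

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold.

1. If every $\hat A_i+\hat B_iG_i$ is Hurwitz, then (6)–(7) gives $y\to y^*(\alpha)$ exponentially for all connected graphs, all initial states, all disturbances in (1) and all $\alpha$ near $\alpha^0$. If (8) is feasible, then $G_i=U_iX_iP_i^{-1}$ is such a gain.
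2. At every nominal point, $k^*\le8K^*$ and $\beta^*\le12K^*$.

*Proof.* By Lemma 3.2, $\bar y_i$ is the constant $y_i^*$ plus an exponentially decaying signal. Convergence follows by superposition. If (8) holds, then $W_iX_i=0$, so
$$(\hat A_i+\hat B_iG_i)P_i=(\Xi_i^+-\Pi_i)X_i.$$
Moreover, $-\Pi_iX_i-(\Pi_iX_i)^\top\preceq\chi_i\Delta_i\Delta_i^\top+\chi_i^{-1}X_i^\top X_i$. A Schur complement in (8) now gives a strict Lyapunov inequality. This proves part 1.

Take $K=K^*$. In (6), each agent sends at most $4K$ signals to each neighbor, so $k^*\le8K$.

For the digital bound we transmit quantized increments, as in Tsitsiklis and Luo (1987). Use the maximum norm and fix $q\in(0,1/4)$. Choose $\varrho$ and a neighborhood of $\alpha^0$ such that $\|\sigma^*(\alpha)-\sigma^0\|\le\varrho$, and such that $\|I-\sum_j\partial_\sigma\zeta_j\|\le q$ whenever $\|\sigma-\sigma^0\|\le2\varrho$. Put $\varrho_m=\varrho(2q)^m$ and $\sigma^{(0)}=\sigma^0$.

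In stage $m$, agent $j$ rounds $\zeta_j(\alpha_j,\sigma^{(m)})$ to a grid of mesh $q\varrho_m/N$. Partial sums travel up a spanning tree, and the total travels down. Every agent subtracts the total from $\sigma^{(m)}$ to obtain $\sigma^{(m+1)}$. The contraction and rounding errors are each at most $q\varrho_m$, so $\|\sigma^{(m)}-\sigma^*\|\le\varrho_m$ by induction.

Stage $0$ costs a constant number of bits. For $m\ge1$, each transmitted sum differs from its previous value by at most $C\varrho_{m-1}$, with $C$ independent of $q$ and $m$. Each entry thus costs at most $2\log_2(1/q)+C'$ bits, which is at most $3\log_2(1/(2q))$ for small $q$.

After $\log_2(1/\varepsilon)/\log_2(1/(2q))+O(1)$ stages, the outputs $\gamma_i(\alpha_i,\sigma^{(m)})$ have accuracy $\varepsilon$. A link carries at most $4K$ entries per stage, and hence $12K\log_2(1/\varepsilon)+O(1)$ bits in total. ∎

**Remark 3.1.** Program (8) involves neither the costs nor the graph. To see when it is feasible, take a stabilizing $G_i$, and let $P_i$ solve its Lyapunov equation with right-hand side $-I$. If $\operatorname{col}(U_i,\Xi_i^-,\mathcal M_i)X_i=\operatorname{col}(G_iP_i,P_i,0)$ has a solution with $4\|\Delta_i\|\|X_i\|<1$ in the spectral norm, then (8) holds for some $\chi_i$.

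## 4 Communication Lower Bounds for General Games

Give agent $i$ an auxiliary variable $\lambda_i\in\mathbb R^{p_i}$, and put $s_i=(y_i,\theta_i,\lambda_i)$. Define
$$f(s)=\sum_i\lambda_i^\top F_i(y,\theta_i),\qquad r_S(y,\theta)=\max_\lambda\ \operatorname{rank}\frac{\partial^2f}{\partial s_S\,\partial s_{S^c}}, \tag{9}$$
with $r_\emptyset=r_{\mathcal I}=0$. Let
$$r=\max_Sr_S,\qquad \bar r=2^{-N}\sum_Sr_S.$$

**Theorem 4.1.** Let Assumption 2.2 hold. At every nominal point and on every graph, an analog protocol that solves the game sends at least $r_S$ signals between $S$ and $S^c$. Moreover, $k^*\ge r$ and $\beta^*\ge r/2$.

*Proof.* Assume $r_S>0$. Choose $\lambda^0$ attaining the maximum in (9), let $s^0=(y^0,\theta^0,\lambda^0)$, and let $H$ be the mixed Hessian at $s^0$. Choose $P,P'$ with $P^\top HP'=I_{r_S}$. For $t$ in a small ball of $\mathbb R^{r_S}$ centered at zero, put
$$s_S(t)=s_S^0+Pt,\qquad s_{S^c}(t)=s_{S^c}^0+P't,\qquad h(t,t')=f(s_S(t),s_{S^c}(t')).$$
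On a small enough ball, $\|\partial_t\partial_{t'}h-I\|\le1/2$. Integrating twice gives
$$h(t,t)+h(t',t')-h(t,t')-h(t',t)\ge\tfrac12\|t-t'\|^2. \tag{10}$$

Let $b(t)=F(y(t),\theta(t))$ and $\alpha(t)=(\theta(t),b(t))$, so that $y^*(\alpha(t))=y(t)$. Define the spliced data and decisions, and their mismatch, by
$$\alpha(t,t')=(\alpha_S(t),\alpha_{S^c}(t')),\qquad y(t,t')=(y_S(t),y_{S^c}(t')),$$
$$\mathcal E(t,t')=\|y^*(\alpha(t,t'))-y(t,t')\|.$$
Replacing $y(t,t')$ by $y^*(\alpha(t,t'))$ in $h(t,t')$ yields
$$\lambda_S(t)^\top b_S(t)+\lambda_{S^c}(t')^\top b_{S^c}(t').$$
For this expression, the alternating sum in (10) vanishes. Since $f$ is locally Lipschitz and $\mathcal E(t,t)=0$, we obtain
$$\|t-t'\|^2\le C\big(\mathcal E(t,t')+\mathcal E(t',t)\big). \tag{11}$$

For an analog protocol, let $m(t)$ collect the signals crossing the cut at the equilibrium for $\alpha(t)$. Suppose $m(t)=m(t')$. Give $S$ its equilibrium states for $\alpha(t)$, and give $S^c$ its equilibrium states for $\alpha(t')$. Every agent receives unchanged signals, so this is an equilibrium for $\alpha(t,t')$. It lies in $\mathcal O$ if the ball is small. Its output must therefore be the NE, and $\mathcal E(t,t')=0$. Likewise $\mathcal E(t',t)=0$, and (11) gives $t=t'$.

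Thus $m$ is continuous and injective. Invariance of domain gives $\dim m\ge r_S$. On a path that lists $S$ before $S^c$, only one link crosses the cut. Hence $k^*\ge r$.

Now consider a digital protocol of accuracy $\varepsilon$ on this path. Suppose $\alpha(t)$ and $\alpha(t')$ produce the same bits on the crossing link. By induction on the rounds, each side behaves under the spliced data as it did in its original run. Both mismatches are then $O(\varepsilon)$, and (11) gives $\|t-t'\|=O(\sqrt\varepsilon)$. A packing of the ball therefore produces at least $c\,\varepsilon^{-r_S/2}$ distinct bit strings, for some $c>0$. One of them has length at least $(r_S/2)\log_2(1/\varepsilon)-O(1)$. ∎

## 5 The Aggregative Structure of Scalable Games

By Theorem 4.1, scalability forces small ranks across all cuts. The information crossing different cuts need not be related, and the corresponding protocols need not form any sums. The next lemma nevertheless produces one aggregate that serves all agents.

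**Lemma 5.1.** Let $f$ be any smooth function on a nonempty open subset of $\prod_{j=1}^N\mathbb R^{d_j}$. Suppose that at every point
$$2^{-N}\sum_{S\subseteq\mathcal I}\operatorname{rank}\frac{\partial^2f}{\partial s_S\,\partial s_{S^c}}\le\rho.$$
Then, on some nonempty open subset, there are smooth maps $\pi,a_j,z_j$ with $\dim z_j=\dim\pi\le8\rho$ such that
$$\nabla_{s_j}f(s)=a_j(s_j,\pi(s)),\qquad \sum_jz_j(s_j,\pi(s))=0,\qquad \det\sum_j\partial_\pi z_j\ne0.$$

*Proof.* We pass to smaller nonempty open sets finitely many times. In particular, each smooth matrix that occurs may be assumed to have constant rank. We use two local consequences of the constant rank theorem (Lee, 2013) for a smooth map $\Phi$ of constant rank.

- **(R1)** If $dg$ vanishes on $\ker d\Phi$ at every point, then $g=\tilde g\circ\Phi$ for a smooth $\tilde g$.
- **(R2)** There is a smooth $\Gamma$ with $\Gamma\circ\Phi=0$ and $\ker d\Gamma=\operatorname{im}d\Phi$ along the image.

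Put $g_j=\nabla_{s_j}f$, and introduce the closed two-forms $\omega_j=d(g_j^\top ds_j)$. Explicitly,
$$\omega_j(v,u)=dg_j(v)^\top u_j-dg_j(u)^\top v_j. \tag{12}$$
Let $\omega_S=\sum_{j\in S}\omega_j$ and $H=\nabla^2f$. The terms involving $H_{S,S}$ cancel, leaving
$$\omega_S(v,u)=u_S^\top H_{S,S^c}v_{S^c}-v_S^\top H_{S,S^c}u_{S^c}.$$
Consequently,
$$\operatorname{rank}\omega_S=2\operatorname{rank}H_{S,S^c}. \tag{13}$$

*Step 1: a foliation on which all the forms vanish.* Let $V_0$ be the whole tangent space. Define successively
$$V_j=\{v\in V_{j-1}:\ \omega_j(v,u)=0\ \text{for all }u\in V_{j-1}\},\qquad \ell_j=\operatorname{rank}\omega_j|_{V_{j-1}}.$$
By constant rank, these are smooth distributions.

Suppose $V_{j-1}$ is involutive. Let $X,Y$ be sections of $V_j$, and let $Z$ be a section of $V_{j-1}$. In the invariant formula for $d\omega_j(X,Y,Z)=0$, every term except $-\omega_j([X,Y],Z)$ pairs $X$ or $Y$ with a section of $V_{j-1}$, and so vanishes. Hence $[X,Y]$ is a section of $V_j$.

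By induction, $V:=V_N$ is involutive. The Frobenius theorem gives a submersion $\tau$ with
$$\ker d\tau=V,\qquad \dim\tau=\ell:=\sum_j\ell_j.$$
By construction, $\omega_j|_V=0$ for all $j$.

*Step 2: the bound $\ell\le4\rho$.* Work at one point. For $A\subseteq\{j+1,\dots,N\}$, let $n_j(A)=\operatorname{rank}\omega_A|_{V_j}$. We claim that
$$n_{j-1}(A)+n_{j-1}(A\cup\{j\})\ge2n_j(A)+\ell_j. \tag{14}$$

Choose $W\subseteq V_j$ of dimension $n_j(A)$ on which $\omega_A$ is nondegenerate. Let $W'$ be its $\omega_A$-orthogonal complement in $V_{j-1}$, so that $V_{j-1}=W\oplus W'$. Since $\omega_j(W,V_{j-1})=0$, this splitting is also orthogonal for $\omega_A+\omega_j$, and $\omega_j|_{W'}$ has rank $\ell_j$. The left side of (14) therefore equals
$$2\dim W+\operatorname{rank}\omega_A|_{W'}+\operatorname{rank}(\omega_A+\omega_j)|_{W'}.$$
The last two ranks sum to at least $\ell_j$, which proves (14).

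Let $\bar n_j$ be the average of $n_j(A)$ over all $A\subseteq\{j+1,\dots,N\}$. Averaging (14) gives $\bar n_{j-1}\ge\bar n_j+\ell_j/2$. Since $\bar n_N=0$, and $\bar n_0\le2\rho$ by (13), we get $\ell\le4\rho$.

*Step 3: the aggregate.* Let $o_j$ be the codimension of $Y_j=\{u_j:u\in V\}$ in $\mathbb R^{d_j}$. The inclusion $V\subseteq\prod_jY_j$ gives $\sum_jo_j\le\ell$.

If $v\in V$ and $v_j=0$, then (12) and $\omega_j|_V=0$ show that $dg_j(v)\perp Y_j$. Thus $dg_j$ has rank at most $o_j$ on $V\cap\{v_j=0\}$. Select a vector $\hat g_j$ of at most $o_j$ components of $g_j$ whose differential has the same kernel on this subspace. By constant rank, one selection works on an open set. Define
$$\pi=\operatorname{col}(\tau,\hat g_1,\dots,\hat g_N),\qquad \Phi_j(s)=(s_j,\pi(s)).$$
Then $\dim\pi\le2\ell\le8\rho$, and $dg_j$ vanishes on $\ker d\Phi_j$. By (R1), $g_j=a_j(s_j,\pi)$.

*Step 4: additive equations for the aggregate.* The form $g_j^\top ds_j$ is closed on the fibers of $\tau$. The Poincaré lemma, with $\tau$ as a parameter, gives smooth $\psi_j$ and $e_j$ such that
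$$g_j^\top ds_j=d\psi_j+e_j^\top d\tau,\qquad j\ge2.$$
The same identity holds for $j=1$ with $\psi_1=f-\sum_{j\ge2}\psi_j$ and $e_1=-\sum_{j\ge2}e_j$. Taking exterior derivatives yields
$$\sum_je_j=0,\qquad \omega_j(v,u)=de_j(v)^\top d\tau(u)-de_j(u)^\top d\tau(v). \tag{15}$$

Let $v\in\ker d\Phi_j$. Then $v_j=0$ and $dg_j(v)=0$, so $\omega_j(v,\cdot)=0$. Also $d\tau(v)=0$, and $d\tau$ is onto. Hence (15) forces $de_j(v)=0$. By (R1), $e_j=\tilde e_j(s_j,\pi)$.

Let $\Gamma_j$ be given by (R2) for $\Phi_j$. The map $\pi(s)$ satisfies
$$\sum_j\tilde e_j(s_j,\pi)=0,\qquad \Gamma_j(s_j,\pi)=0\quad(j\in\mathcal I). \tag{16}$$

*Step 5: these equations determine the aggregate.* We show that the Jacobian of (16) with respect to $\pi$ is injective. Let $\varpi$ be in its kernel, and let $\varpi_\tau$ be its $\tau$-component.

By (R2), for each $j$ there is a tangent vector $v^j$ with
$$(v^j)_j=0,\qquad d\pi(v^j)=\varpi.$$
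The linearization of the first equation in (16) gives $\sum_jde_j(v^j)=0$. For every $u$, (12) and (15) now give
$$\sum_jdg_j(v^j)^\top u_j=\sum_j\omega_j(v^j,u)=\Big(\sum_jde_j(v^j)\Big)^{\!\top}d\tau(u)-\Big(\sum_jde_j(u)\Big)^{\!\top}\varpi_\tau=0.$$
The blocks $u_j$ are arbitrary, so $dg_j(v^j)=0$ for every $j$. It follows that all $\hat g_j$-components of $\varpi$ vanish, and that $\omega_j(v^j,\cdot)=0$.

The vectors $v^1,\dots,v^N$ have the same image under $d\tau$, so they differ by elements of $V$. Suppose they all lie in $V_{j-1}$. Then $v^j\in V_j$, because $\omega_j(v^j,\cdot)=0$. Since $V\subseteq V_j$, they all lie in $V_j$. By induction they lie in $V$, and $\varpi_\tau=0$. Hence $\varpi=0$.

We may therefore select $\dim\pi$ scalar equations from (16) whose Jacobian in $\pi$ is nonsingular on an open set. Each is a sum of terms depending on $\pi$ and on a single $s_j$. Collecting the terms of agent $j$ defines $z_j$. ∎

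We can now solve Problem 1 at generic points.

**Theorem 5.1.** Let Assumptions 2.1 and 2.2 hold. There is an open dense set $\mathcal D_0\subseteq\mathcal D$ such that, at every nominal point in $\mathcal D_0$,
$$\frac{K^*}{8}\le\bar r\le r\le k^*\le8K^*,\qquad \frac{K^*}{16}\le\frac r2\le\beta^*\le12K^*. \tag{17}$$
In particular, for any family of such games and nominal points, the following are equivalent:

1. the analog loads $k^*$ are bounded;
2. the bit costs $\beta^*$ are bounded;
3. the cut ranks $r$ are bounded;
4. the games are implicitly aggregative of bounded dimension.

*Proof.* Each $r_S$ is bounded, integer-valued and lower semicontinuous. Hence all $r_S$ are locally constant on an open dense set $\mathcal D_1$. Let $\mathcal D_0$ consist of the points of $\mathcal D_1$ at which $K^*\le8\bar r$. This set is open, because a representation (4) remains valid at nearby points.

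To prove density, take a nonempty open set $\mathcal U\subseteq\mathcal D_1$ on which $\bar r$ is constant. Apply Lemma 5.1 to the function (9), with $(y,\theta)\in\mathcal U$, arbitrary $\lambda$ and $\rho=\bar r$. Choose a point of the resulting open set, and freeze $\lambda$ at its value there. Since $\nabla_{\lambda_i}f=F_i$, the lemma gives (4) with $K\le8\bar r$. Thus $\mathcal U$ meets $\mathcal D_0$.

The remaining inequalities are Theorems 3.1 and 4.1. ∎

The lower bound does not require an adversarial arrangement of the agents.

**Corollary 5.1.** Fix a nominal point in $\mathcal D_0$. Consider a connected graph in which $b$ links separate $\lfloor N/2\rfloor$ nodes from the rest. Place the agents on the nodes uniformly at random, and then choose any analog protocol that solves the game. Its expected largest link load is at least $K^*/(8b)$.

*Proof.* The Hessian of $f$ is polynomial in $\lambda$, so one $\lambda$ attains all maxima in (9). The cut-rank function of a symmetric matrix is symmetric and submodular (Oum and Seymour, 2006). Hence, for distinct $i,j\notin S$,
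$$r_{S\cup\{i\}}+r_{S\cup\{j\}}\ge r_S+r_{S\cup\{i,j\}}.$$
Averaging shows that the mean of $r_S$ over $|S|=m$ is concave in $m$. By symmetry it is largest at $m=\lfloor N/2\rfloor$, where it is at least $\bar r\ge K^*/8$. Now apply Theorem 4.1 to the $b$ crossing links. ∎

**Remark 5.1.** The lower bounds apply in particular to protocols that work globally. The representation (4) and the upper bounds are local in the private data. The neighborhood, the convergence rate and the additive constant in the bit count may depend on the game and on $N$. No converse is claimed outside $\mathcal D_0$. A non-aggregative game can also be cheap on a particular graph that matches its couplings.

## 6 Illustrative Examples

### 6.1 UAV Networks

The UAV game of Wang et al. (2026) has costs
$$a\|y_i-y_i^{\rm ref}\|^2+b\sum_{j\ne i}\|y_i-y_j\|^2,\qquad a,b>0,$$
with $y_i\in\mathbb R^3$ and prescribed altitudes. Let the waypoints and altitudes be private, and let $y_i^{\rm h}$ denote the horizontal position. The horizontal part of $F_i$ is
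$$2(a+Nb)y_i^{\rm h}-2b\sum_jy_j^{\rm h}.$$
Thus (4) holds with $K=2$, and Lemma 3.1 adds no variables. Protocol (6) uses at most four states per agent in place of $3(N-1)$ estimates. All maps are affine, so no cutoff is needed and convergence holds for all waypoints and altitudes.

Private weights change the answer. Take scalar decisions and $F_i=y_i+\sum_{j\ne i}\theta_{ij}y_j$. Fix $i\in S$, $i'\in S^c$ and $\lambda=\mathbf 1$. In the mixed Hessian (9), select

- the rows $(\theta_{ij})_{j\in S^c}$ and $y_S$;
- the columns $y_{S^c}$ and $(\theta_{i'j})_{j\in S}$.

They form an $N\times N$ identity matrix. Every nontrivial cut of every graph must therefore carry at least $N$ analog signals. The size of the full estimator is then of optimal order.

### 6.2 Formations with Nonlinear Interactions

Take scalar decisions and
$$J_i=\tfrac\kappa2y_i^2+\sum_{j\ne i}\varphi(y_i-y_j),$$
where $\varphi$ is real analytic on $\mathbb R$. Assumption 2.2 holds on any given ball if $\kappa$ is large. There are two cases.

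If $\varphi$ solves a homogeneous linear differential equation of order $d$ with constant coefficients, then $\varphi'(y_i-y_j)$ is a sum of $d$ products of a function of $y_i$ and a function of $y_j$. Hence $K^*\le d$ and $k^*\le8d$ for all $N$.

If $\varphi$ solves no such equation, then the translates of $\varphi''$ span an infinite-dimensional space, since a finite-dimensional span would be closed under differentiation. Every square determinant $\det[\varphi''(y_i-y_j)]$ with disjoint row and column index sets is then a nonzero analytic function. These entries occur in (9) as $-\partial_{\lambda_i}\partial_{y_j}f$, so $r\ge\lfloor N/2\rfloor$ on a dense set. A protocol that solves the game at one nominal point also solves it at nearby points. Hence $k^*\ge\lfloor N/2\rfloor$ everywhere.

Polynomial and trigonometric interactions therefore scale on all graphs, whereas a Gaussian collision penalty does not.

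Finally, implicit aggregates cannot be replaced by classical ones in Theorem 5.1. Let $\varphi$ be Gaussian, and keep only the interactions with agent 1. Then
$$\pi_1=y_1,\qquad \pi_2=\sum_{j\ge2}\varphi'(\pi_1-y_j)$$
gives $K^*\le2$. Suppose instead that $F_1=a_1(y_1,\sum_j\varphi_j(y_j))$ with $\varphi_j$ valued in $\mathbb R^K$. Differentiating in $y_j$ shows that, for fixed $y_2,\dots,y_N$, the functions $y_1\mapsto\varphi''(y_1-y_j)$ span at most $K$ dimensions. They are generically independent, so $K\ge N-1$.

## 7 Conclusions

Near generic points of a smooth game with a nonsingular KKT Jacobian, the communication needed for NE seeking on the worst connected graph equals the least dimension of an implicit aggregate, up to absolute constants. This holds for time-invariant analog controllers that come to rest and for deterministic digital algorithms. Consensus on the aggregate, followed by local output regulation, attains the optimal order of the analog load. The best constants, the behavior at exceptional points, and conditions for a global aggregate remain open.
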